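# A Short Proof of Posterior Contraction for Bayesian Invariant Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian Invariant Prediction (BIP; Wu et al., 2025) uses data from several environments to find the features whose relationship with an outcome does not change. Its main guarantee is that the posterior concentrates on these features exponentially fast. The original proof treats consistency and the rate separately, and obtains the rate from an error decomposition and a variance bound. We derive both from one inequality for the posterior odds. The proof gives the same rate and does not need the finite-variance assumption. A two-sided version shows that the exponent is exact, and identifies how it changes when each environment has a fixed sample size.

*Keywords:* Invariant Prediction; Posterior Consistency; Posterior Contraction; Posterior Odds.

## 1 Introduction

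A feature that predicts an outcome at one site may fail at another. Invariant prediction (Peters et al., 2016) guards against this by looking for features given which the outcome has the same distribution in every *environment*.

Wu et al. (2025) turn this search into posterior inference. They encode a set of features as $z\in\{0,1\}^p$ and give it a prior $p(z)$. With $n$ observations in each of $E$ environments, and $N=nE$, their posterior is

$$
\hat p(z\mid\mathcal D)\propto p(z)\exp\{-N\hat\mu(z)\}. \tag{1}
$$

Here $\hat\mu(z)$ is the average log-likelihood gained by fitting the environments separately instead of together. Their main result, stated as two theorems, is that this posterior concentrates on the invariant selector $z^*$ at rate $\exp\{-\kappa N\mu_{\min}\}$ for every $\kappa\in(0,1)$. The constant $\mu_{\min}$ measures how much the environments differ.

In this paper we give a short proof of that result. Keeping only the term for $z^*$ in the normalizing constant of (1) gives, for every real $c$,

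$$
\exp\{cN\}\,\big[1-\hat p(z^*\mid\mathcal D)\big]
\le \sum_{z\ne z^*}\frac{p(z)}{p(z^*)}\exp\Big\{-N\big[\hat\mu(z)-\hat\mu(z^*)-c\big]\Big\}. \tag{2}
$$

Under the hypotheses of the consistency theorem, every bracket on the right has a positive limit when $c<\mu_{\min}$. The choice $c=0$ gives consistency, and the choice $c=\kappa\mu_{\min}$ gives the rate.

The paper makes three contributions:

1. We prove both main theorems of Wu et al. (2025) at once, with one assumption fewer.
2. We show that $\mu_{\min}$ is the exact exponent, and that the range $\kappa<1$ cannot be extended in general.
3. We treat fixed $E$, fixed $n$ and misspecified models in the same way. For fixed $n$, the exponent needs a correction for estimation bias.

Section 2 recalls the model, Section 3 states the results, and Section 4 discusses their scope. The complete proof of the main theorems is Supplementary Section A.1.

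### 1.1 Related works

Peters et al. (2016) introduced invariant prediction and approached it by hypothesis testing. Besides BIP, Bayesian treatments include the hierarchical model of Madaleno et al. (2025) and the spike-and-slab regression of Zhang et al. (2026). Their guarantees concern different posteriors. The only earlier proof of the BIP theorems that we know is the original one.

Our technique is classical. Comparing posterior odds is the textbook route to consistency on a finite parameter space (Gelman et al., 2013, Appendix B). Berk (1966, 1970) studies posterior concentration and posterior odds under misspecification. Miller (2021, Theorem 2) proves concentration for generalized posteriors of the form (1). Exact exponents on general parameter spaces are the subject of Shalizi (2009); see Mildner (2026) for counterexamples to some of those general statements. We do not use any of these theorems.

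The posterior odds, and the Kullback–Leibler argument for $\mu_{\min}>0$, also appear in Wu et al. (2025). What we add is the observation that their assumptions already control the *fitted* odds on the exponential scale. The rate therefore needs no concentration argument of its own.

## 2 Bayesian Invariant Prediction

### 2.1 Environments and invariance

Let $p(e)$ be the uniform distribution on a collection of environments $\mathcal E$. Environment $e$ has a density $p_e(x,y)$ for a $p$-dimensional feature vector $x$ and an outcome $y$. We draw $E$ environments independently from $p(e)$, label them $1,\dots,E$, and draw $n$ independent pairs $(x_{ei},y_{ei})$ from each. These form the data $\mathcal D$. Expectations and null sets for a single triple $(e,x,y)$ refer to the law $p(e)p_e(x,y)$.

A selector $z\in\{0,1\}^p$ picks out the subvector $x^z$. It is *invariant* if $p_e(\cdot\mid x^z)$ agrees, for almost every $(e,x^z)$, with a conditional distribution that does not depend on $e$. For finite $\mathcal E$, this constrains every environment. For infinite $\mathcal E$, null sets of environments are ignored, as in the proofs of Wu et al. (2025).

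**Assumption 1 (Invariance).** Some selector $z^*$ is invariant.

### 2.2 The posterior

**Definition 1 (Pooled conditional).** For a selector $z$, let

$$
g(y\mid x^z):=\frac{\int p_e(x^z)\,p_e(y\mid x^z)\,\mathrm dp(e)}{\int p_e(x^z)\,\mathrm dp(e)}. \tag{3}
$$

For each $z$, BIP fits a class of conditional densities by maximum likelihood. The fit within environment $e$ is $\hat p_e(y\mid x^z)$, and the fit to all the data is $\hat g(y\mid x^z)$. The posterior is (1), with

$$
\hat\mu(z):=\frac1N\sum_{e=1}^E\sum_{i=1}^n\log\frac{\hat p_e(y_{ei}\mid x_{ei}^z)}{\hat g(y_{ei}\mid x_{ei}^z)}.
$$

The population counterpart of this score is

$$
\mu(z):=\mathbb E\left[\log\frac{p_e(y\mid x^z)}{g(y\mid x^z)}\right]
=\mathbb E\,\mathrm{KL}\big[p_e(\cdot\mid x^z)\,\|\,g(\cdot\mid x^z)\big].
$$

All sums, maxima and minima over selectors are restricted to the finite set $\mathcal Z:=\{z:p(z)>0\}$. We take $|\mathcal Z|\ge2$, since otherwise the posterior is a point mass and there is nothing to prove.

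## 3 Theory

As in Wu et al. (2025), the dimension and the prior are fixed. We write $\xrightarrow{P}$ for convergence in probability. Section 3.1 lets $n$ and $E$ grow, with no restriction on their relative size. Section 3.2 gives the exact exponent and covers the other regimes.

### 3.1 Main results

The following hypotheses are those of the original consistency theorem.

**Assumption 2 (Uniqueness).** No selector other than $z^*$ is invariant.

**Assumption 3 (Prior positivity).** $p(z^*)>0$.

**Assumption 4 (Estimation consistency).** For each $z\in\mathcal Z$, the fitted log-likelihoods have the following finite limits as $n,E\to\infty$:

$$
\frac1N\sum_{e,i}\log\hat p_e(y_{ei}\mid x_{ei}^z)\xrightarrow{P}\mathbb E\log p_e(y\mid x^z),
\qquad
\frac1N\sum_{e,i}\log\hat g(y_{ei}\mid x_{ei}^z)\xrightarrow{P}\mathbb E\log g(y\mid x^z).
$$

**Theorem 1 (Posterior consistency).** Under Assumptions 1–4, as $n,E\to\infty$, we have $\hat p(z^*\mid\mathcal D)\xrightarrow{P}1$, and $z^*$ is the unique posterior mode with probability tending to one.

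For the rate, write $\mathrm{TV}:=1-\hat p(z^*\mid\mathcal D)$ for the total variation distance between the posterior and the point mass at $z^*$. Set

$$
\mu_{\min}:=\min_{z\ne z^*}\mu(z),\qquad R:=|\mathcal Z|\max_{z\ne z^*}\frac{p(z)}{p(z^*)}.
$$

**Theorem 2 (Posterior contraction rate).** Under Assumptions 1–4, we have $\mu_{\min}>0$, and for every $\kappa\in(0,1)$,

$$
P\big(\mathrm{TV}>R\exp\{-\kappa nE\mu_{\min}\}\big)\to0\qquad\text{as }n,E\to\infty.
$$

The same holds with any positive constant in place of $R$.

Supplementary Section A.1 proves both theorems together. They contain Theorems 1 and 2 of Wu et al. (2025), whose contraction sequence can be taken to be $\epsilon_{n,E}=R\exp\{-\kappa nE\mu_{\min}\}$. Their second theorem also assumes that $\log(p_e/g)$ has finite variance, which we do not.

**Comparison with the original proof.** The original consistency proof uses one lemma on the convergence of maximizers and another on exponentials of sums. The rate proof then splits $N\hat\mu(z)$ into a true log-likelihood ratio and an estimation error. It bounds the first by Chebyshev's inequality and the second by Assumption 4 and a law of large numbers. It recombines the two by conditioning on an exceptional event.

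Assumption 4 already gives the limit of $\hat\mu(z)$ before it is split, and (2) needs nothing more. So our proof omits the decomposition, the variance bound, the law of large numbers and the conditioning. It also needs no separate analysis of the mode.

### 3.2 Extensions and relaxations of assumptions

Bounding the posterior from both sides gives the exact exponent. The next result needs only that the scores converge.

**Theorem 3 (Exact exponent).** Consider any limit in which $N\to\infty$ and $\hat\mu(z)\xrightarrow{P}m(z)\in\mathbb R$ for each $z\in\mathcal Z$. Let $\mathcal M$ be the set of minimizers of $m$ on $\mathcal Z$, and suppose $\mathcal M\ne\mathcal Z$. Then

$$
-\frac1N\log\hat p(\mathcal Z\setminus\mathcal M\mid\mathcal D)\xrightarrow{P}\min_{z\notin\mathcal M}m(z)-\min_z m(z)>0.
$$

In particular, $\hat p(\mathcal M\mid\mathcal D)\xrightarrow{P}1$, and all posterior modes lie in $\mathcal M$ with probability tending to one.

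The proof is in Supplementary Section A.2. The last two conclusions are trivial if $\mathcal M=\mathcal Z$. Under Assumptions 1–4 we have $m=\mu$, so $-N^{-1}\log\mathrm{TV}\xrightarrow{P}\mu_{\min}$. The bound in Theorem 2 therefore always fails for $\kappa>1$.

**Fixed environments.** Let $\mathcal E$ be the set of $E$ observed environments, and suppose that Assumptions 1–4 hold with only $n\to\infty$. The proof of Theorems 1 and 2 applies unchanged. This gives Theorems 3 and 4 of Wu et al. (2025).

**Relaxed assumptions.** Suppose that the limits in Assumption 4 hold with $p_e$ and $g$ inside the logarithms replaced by their best approximations $\bar p_e$ and $\bar g$ in the model class. Theorem 3 applies with $m(z)=\mathbb E\log[\bar p_e(y\mid x^z)/\bar g(y\mid x^z)]$, without Assumptions 1–3. This gives their Theorem 7.

**Fixed sample size per environment.** Fix $n$ and let $E\to\infty$. Keep Assumptions 1–3 and the pooled limit in Assumption 4. Suppose that $\mathbb E\log p_e(y\mid x^z)$ and the estimation bias

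$$
b_n(z):=\mathbb E\left[\frac1n\sum_{i=1}^n\log\frac{\hat p_1(y_{1i}\mid x_{1i}^z)}{p_1(y_{1i}\mid x_{1i}^z)}\right]
$$

are finite. The latter expectation is over the first sampled environment and its data. The law of large numbers across environments gives $m=\mu+b_n$.

If $z^*$ is the unique minimizer of $m$, then Theorem 3 gives consistency, which is their Theorem 5. It also gives

$$
-\frac1N\log\mathrm{TV}\xrightarrow{P}\gamma_n:=\min_{z\ne z^*}\big[\mu(z)+b_n(z)-b_n(z^*)\big]. \tag{4}
$$

Their Theorem 6 states the exponent $\kappa\mu_{\min}$ in this regime. By (4), that bound holds when $\kappa\mu_{\min}<\gamma_n$ and fails when $\kappa\mu_{\min}>\gamma_n$. The following example shows that failure can occur with $\kappa<1$. Its mechanism is the bias of fitted variances described by Neyman and Scott (1948).

**Proposition 1 (A linear Gaussian example).** Let $p=1$, $\mathcal E=(0,1)$ and $a_e=\Phi^{-1}(e)$, where $\Phi$ is the standard normal distribution function. Let $x=a_e+\eta$ and $y=x+\xi$, with independent standard normal noises $\eta$ and $\xi$. Use the uniform prior, and fit Gaussian linear models with an intercept and unknown variance. Then Assumptions 1–4 hold with $z^*=1$ and $\mu_{\min}=\frac12\log\frac32$. Moreover:

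1. For each fixed $n\ge7$, the limit (4) holds with $0<\gamma_n<\mu_{\min}$.
2. Along some sequence with $n,E\to\infty$, we have $\exp\{N\mu_{\min}\}\,\mathrm{TV}\xrightarrow{P}\infty$.

The proof is in Supplementary Section A.3. The second part shows that Theorem 2 does not extend to $\kappa=1$, whatever the constant.

## 4 Discussion and future works

Consistency and exponential contraction of BIP follow from the same inequality under the same four assumptions. The exponent is $\mu_{\min}$, and it depends on the prior only through its support.

Like the original theorems, ours take estimation consistency as a hypothesis, which must be checked for the model class in use. They also fix the number of features and concern the exact posterior. Inequality (2) holds at every sample size, so uniform deviation bounds for $\hat\mu$ would turn it into guarantees in growing dimension. The variational approximation would need a separate argument.

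---

# Supplementary Material

## A Proofs

### A.1 Proof of Theorems 1 and 2

**Step 1: only $z^*$ has zero population score.** At $z^*$, the common conditional factors out of (3). It therefore equals $g$, and $\mu(z^*)=0$.

A Kullback–Leibler divergence is nonnegative, and it vanishes only between equal distributions. So $\mu(z)\ge0$, and $\mu(z)=0$ forces $p_e(\cdot\mid x^z)=g(\cdot\mid x^z)$ almost surely. Such a $z$ is invariant, and hence equals $z^*$ by Assumption 2. Since $\mathcal Z$ is finite, $\mu_{\min}>0$.

**Step 2: bound the odds.** Subtracting the two limits in Assumption 4 gives $\hat\mu(z)\xrightarrow{P}\mu(z)$ for each $z\in\mathcal Z$. Fix $c<\mu_{\min}$. The normalizing constant in (1) is at least $p(z^*)\exp\{-N\hat\mu(z^*)\}$, and $p(z^*)>0$ by Assumption 3. Therefore

$$
\exp\{cN\}\,\mathrm{TV}\le\sum_{z\ne z^*}\frac{p(z)}{p(z^*)}\exp\Big\{-N\big[\hat\mu(z)-\hat\mu(z^*)-c\big]\Big\}\xrightarrow{P}0,
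$$

because the sum is finite, $N\to\infty$, and each bracket converges in probability to $\mu(z)-c>0$.

Taking $c=\kappa\mu_{\min}$ proves Theorem 2. Taking $c=0$ proves Theorem 1, since a selector with posterior mass above $1/2$ is the unique mode. ∎

### A.2 Proof of Theorem 3

For nonempty $A\subseteq\mathcal Z$, let $L(A):=\sum_{z\in A}p(z)\exp\{-N\hat\mu(z)\}$. With $p_0:=\min_z p(z)>0$,

$$
p_0\exp\Big\{-N\min_A\hat\mu\Big\}\le L(A)\le\exp\Big\{-N\min_A\hat\mu\Big\}.
$$

Hence $-N^{-1}\log L(A)\xrightarrow{P}\min_A m$. Applying this to the numerator and denominator of

$$
\hat p(\mathcal Z\setminus\mathcal M\mid\mathcal D)=\frac{L(\mathcal Z\setminus\mathcal M)}{L(\mathcal Z)}
$$

gives the stated limit. The limit is positive, so the mass outside $\mathcal M$ tends to zero in probability. Every mode has mass at least $1/|\mathcal Z|$, which gives the last claim. ∎

### A.3 Proof of Proposition 1

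**Step 1: the assumptions.** For $z=1$, the local and pooled conditionals are both $\mathcal N(x,1)$. For $z=0$, they are $\mathcal N(a_e,2)$ and $\mathcal N(0,3)$. So Assumptions 1–3 hold with $z^*=1$.

Put $\ell(v):=-\frac12[1+\log(2\pi v)]$. A true Gaussian conditional with variance $v$ has expected log-likelihood $\ell(v)$. A maximum likelihood fit with variance $\hat v$ has average log-likelihood $\ell(\hat v)$. In particular, $\mu_{\min}=\ell(2)-\ell(3)=\frac12\log\frac32$.

Each pooled sample moment of $(x,y)$ of order at most two is an average of $E$ independent within-environment averages. Their variances are bounded uniformly in $n$, so these moments converge in probability as $E\to\infty$, whether $n$ is fixed or growing. The pooled fitted variances therefore tend to $3$ for $z=0$ and to $1$ for $z=1$. This gives the pooled limit in Assumption 4 in both regimes.

Within an environment, the ratio $W$ of the fitted to the true variance has the law of $\chi^2_k/n$, with $k=n-1-z$. Since $(\log w)^2\le w+w^{-1}-2$, for $n\ge7$ we have

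$$
\mathbb E\big[(\log W)^2\big]\le\frac kn+\frac n{k-2}-2.
$$

This bound is finite and tends to zero as $n\to\infty$. The average of $\log W$ across environments thus tends to zero in $L^2$, which gives the local limit in Assumption 4.

**Step 2: fixed $n$.** Step 1 shows that $b_n(z)=-\frac12\mathbb E\log(\chi^2_{n-1-z}/n)$. Let $U\sim\chi^2_1$ and $V\sim\chi^2_{n-2}$ be independent. Then

$$
\mu_{\min}-\gamma_n=b_n(1)-b_n(0)=\tfrac12\,\mathbb E\log(1+U/V).
$$

This quantity is positive, and it is at most

$$
\tfrac12\,\mathbb E[U/V]=\frac1{2(n-4)}\le\frac16<\mu_{\min}.
$$

Hence $0<\gamma_n<\mu_{\min}$. So $z^*$ uniquely minimizes $\mu+b_n$, and (4) applies.

The two variance hypotheses in Theorem 6 of Wu et al. (2025) also hold. Indeed, $\log(p_e/g)$ is a quadratic polynomial in Gaussian variables, and $\sum_i\log(\hat p_e/p_e)$ is $-\frac n2\log W$ plus such a polynomial.

**Step 3: the endpoint $\kappa=1$.** For each fixed $n\ge7$, Step 2 gives $\exp\{N\mu_{\min}\}\,\mathrm{TV}\xrightarrow{P}\infty$ as $E\to\infty$. Choose $E_n\ge n$ so that this variable exceeds $n$ with probability at least $1-1/n$. The sequence $(n,E_n)$ has the required property. ∎
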